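# Verifying and Synthesizing Monitors for Hidden Markov Models without a Horizon, up to Small Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A runtime monitor for a hidden Markov model must raise an alarm when the risk, conditioned on the observations so far, is too high. Van der Maas and Junges verify and learn such monitors, represented as finite automata, for traces up to a given horizon. We remove the horizon for all finite hidden Markov models with rational data, at the price of an arbitrarily small tolerance $\varepsilon>0$. A monitor is $\varepsilon$-correct if it classifies traces of every length correctly even when each transition probability may lose up to an $\varepsilon$-fraction of its value, chosen anew in every step. First, we give a polynomial-space algorithm that either certifies a monitor as correct on all traces or establishes that it is not $\varepsilon$-correct. Second, we give a polynomial-space algorithm that establishes either that a correct monitor exists or that no finite automaton, of any size, is $\varepsilon$-correct. In the former case we construct a correct monitor of doubly exponential size. Third, we show that both tasks are PSPACE-hard, and undecidable for $\varepsilon=0$.

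## 1 Introduction

A runtime monitor watches the sensor readings of a system and warns when the system may be in danger. If the system is a hidden Markov model (HMM), every sequence of readings, called a trace, has a *risk*: the expected danger of the current state given that trace [4]. A correct monitor raises an alarm when the risk is above an upper threshold and stays silent when it is below a lower threshold. Deployed systems often run indefinitely, which leads to the questions of this paper: *Is a given finite automaton a correct monitor on traces of every length, and does such an automaton exist at all?*

*What is known?* Van der Maas and Junges [1] consider traces up to a horizon $h$. Their main theorem reduces the search for a missed alarm to policy synthesis in a colored Markov decision process (MDP) with $h$ layers [1, Thms. 1–3]. They show that verification is coNP-complete for unary $h$, and they use their verifier to learn monitors. Unbounded traces are left as future work. Later work accelerates the analysis of the colored MDPs [2] and bounds the risk of a single trace when the probabilities are uncertain [3].

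*What changes without a horizon?* Both questions become undecidable (Theorem 3). Moreover, a correct monitor need not exist. Suppose that one of two coins, with biases $1/3$ and $2/3$, is secretly picked and tossed forever, and that the second coin is dangerous. The risk depends on the number of heads minus the number of tails, which no finite automaton can track.

*Which relaxation do we use?* Our positive answers are exact: the monitor is correct for the given HMM and thresholds on all traces. Only the negative answers use a tolerance. They refer to a perturbation of the HMM in which every transition probability may be lowered, in every step, by at most an $\varepsilon$-fraction. A perturbation does not change which traces are possible. We make no mixing or ergodicity assumption.

*Our verification approach.* We read a trace backwards, in pieces of doubling length. Over a piece of length $n$, a perturbation can compensate for multiplicative errors that are exponential in $n$. Therefore only the growth rates of the entries of the piece's matrix matter, and these rates can be reproduced at every sufficiently large length. Taking a square root after each piece makes all scales alike and leaves a reachability problem in a finite graph.

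*Our synthesis approach.* A finite automaton can measure the recent past, but it cannot compare the lengths of arbitrarily long repetitions. We build a monitor that evaluates the recent past accurately and raises an alarm if *some* reweighting of the distant past looks unsafe. This monitor misses no alarm. If it has a false alarm, we use that trace to defeat every finite automaton.

*Contributions.* **(1)** We extend the reduction of [1] to traces of unbounded length, up to an $\varepsilon$-perturbation, and solve the resulting verification problem in polynomial space (Sec. 3). **(2)** With the same tolerance, we determine in polynomial space whether any finite monitor exists, and we construct one (Sec. 4). **(3)** We prove that both problems are PSPACE-hard, that the tolerance cannot be dropped, and that a horizon-based method needs a doubly exponential horizon (Sec. 5). The results are theoretical, and we report no implementation.

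Appendices A and B contain the proofs of Lemma 2 and Theorem 3.

## 2 Formal Problem Statement

All input numbers, including $\varepsilon$, are rational and written in binary. We write $\mathrm{poly}$ for a polynomial in the input size. Inequalities between vectors or matrices are entrywise. Deterministic finite automata (DFAs) are complete.

### 2.1 Models

**Definition 1 (HMM [1]).** An HMM $\mathcal M=(S,\iota,P,Z,\mathit{obs},r)$ has a finite set of states $S$, an initial state $\iota$, a stochastic matrix $P$, a finite set of observations $Z$, a map $\mathit{obs}\colon S\to Z$, and a risk function $r\colon S\to\mathbb Q_{\ge0}$. The *trace* of a path $s_0\cdots s_n$ of positive probability, with $s_0=\iota$, is $\mathit{obs}(s_0)\cdots\mathit{obs}(s_n)$.

**Definition 2 (Perturbation).** For $0\le\varepsilon<1$, an *$\varepsilon$-perturbation* of $\mathcal M$ is a sequence of matrices $P_1,P_2,\dots$ with $(1-\varepsilon)P\le P_t\le P$. It gives the path $s_0\cdots s_n$ the weight $\prod_{t=1}^nP_t(s_{t-1},s_t)$.

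The missing mass in a row of $P_t$ is a probability of at most $\varepsilon$ that the system stops.

*Remark.* Suppose that every state has two successors with different observations. Then perturbations correspond to ordinary probability intervals that are resolved anew in each step. Indeed, given a trace, move the missing mass in step $t$ to successors whose observation disagrees with the trace. This keeps the risk of the trace and gives stochastic matrices that have the support of $P$ and are within $\varepsilon$ of it. Conversely, stochastic matrices with $|P_t-P|\le\frac\varepsilon2P$ form an $\varepsilon$-perturbation after division by $1+\frac\varepsilon2$, which changes no risk.

### 2.2 Correct Monitors

Fix thresholds $0\le\lambda_s\le\lambda_u$. A *monitor* is a DFA over $Z$.

**Definition 3 (Risk).** In a perturbation, the *risk* of a trace is the weighted average of $r(s_n)$ over the paths $s_0\cdots s_n$ with that trace. The trace is *unsafe* if its risk exceeds $\lambda_u$, and *safe* if its risk is below $\lambda_s$. If no perturbation is mentioned, we take $P_t=P$.

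**Definition 4 (Correctness).** A *missed alarm* is an unsafe trace that the monitor rejects. A *false alarm* is a safe trace that it accepts. A monitor is *$\varepsilon$-correct* if it has neither, of any length, in any $\varepsilon$-perturbation. It is *correct* if it is $0$-correct.

> **Problem statements.** Given $\mathcal M$, $\lambda_s$, $\lambda_u$ and $\varepsilon$:
>
> 1. *Verification.* Given also a monitor $\mathcal A$, output a true statement among "$\mathcal A$ is correct" and "$\mathcal A$ is not $\varepsilon$-correct".
> 2. *Existence.* Output a true statement among "some monitor is correct" and "no monitor is $\varepsilon$-correct".
> 3. *Synthesis.* If the answer to Problem 2 is positive, construct a correct monitor.

In Problems 1 and 2, at least one of the statements is true. If both are, either may be returned.

*Example 1.* The car model of [1] has a state $q_d$ observing *dry* and states $q_i,q_c$ observing *icy*. Only $q_c$ has positive risk, namely $1$, and it is absorbing. The initial state $q_d$ moves to $q_i,q_c$ with probabilities $\frac9{10},\frac1{10}$. State $q_i$ moves to $q_d,q_i,q_c$ with probabilities $\frac12,\frac14,\frac14$. Let $\lambda_s=\lambda_u=\frac14$. In an $\varepsilon$-perturbation, the odds of $q_c$ are $0$ after *dry*, at most $1/(9(1-\varepsilon))$ after a single *icy*, and at least $1-\varepsilon$ after two or more in a row. So the monitor that accepts iff the last two observations are *icy* is $\varepsilon$-correct for all $\varepsilon\le\frac23$.

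## 3 Monitor Verification

We first state the result and relate it to colored MDPs. We then develop the finite abstraction behind it, which Sec. 4 uses as well.

### 3.1 Relating Missed Alarms of Any Length to Color-Consistent Policies

**Theorem 1.** *For $0<\varepsilon<1$, Problem 1 is solvable in polynomial space. Moreover, one can compute a horizon $h\le2^{2^{\mathrm{poly}}}$ with the following property. If $\mathcal A$ has a missed alarm of any length, then it has a missed alarm of length at most $h$ in some $\varepsilon$-perturbation. The same holds for false alarms.*

Put $m=\lceil2/\varepsilon\rceil$ and $\theta=1-1/m$, so that $\theta^2\ge1-\varepsilon$. The perturbations in our proof multiply, in each step, some columns of $P$ by $\theta^2$.

A *colored MDP* is an MDP with a color for each state. A memoryless deterministic policy is *color consistent* if it picks equal actions in states of equal color. Let $\Sigma_c$ be the set of these policies. The main theorem of [1] now extends as follows.

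**Corollary 1.** *For $0<\varepsilon<1$, one can compute a finite colored MDP, a state $t_{\rm alrm}$ and a threshold $\lambda$ such that*
$$\mathcal A\text{ has a missed alarm}\ \Longrightarrow\ \exists\sigma\in\Sigma_c.\ \Pr\nolimits_\sigma(\lozenge t_{\rm alrm})>\lambda\ \Longrightarrow\ \mathcal A\text{ has a missed alarm in an }\varepsilon\text{-perturbation}.$$

*Proof.* We use the restart construction of [1, 5]. Unroll the product of $\mathcal M$ and $\mathcal A$ to $h$ layers and color each state by its layer. In all layers but the last, an action selects an observation $z$ and a set of columns to be multiplied by $\theta^2$. It follows the perturbed transitions to states observing $z$ and sends the remaining probability to the initial state.

Every layer also has a stop action. Fix $\bar r>\max r$. If the current monitor state is rejecting, stopping in HMM state $s$ leads to $t_{\rm alrm}$ with probability $r(s)/\bar r$. All other probability of this action goes to a sink.

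A color-consistent policy thus selects a word and a perturbation. If the word is a trace rejected by $\mathcal A$, the policy reaches $t_{\rm alrm}$ with probability equal to the perturbed risk divided by $\bar r$. Otherwise it does so with probability $0$. Take $\lambda=\lambda_u/\bar r$. ∎

*Outline of the proof of Theorem 1.* Sec. 3.2 expresses perturbations by monotone operators. Sec. 3.3 shows that long words can be compressed and expanded while their growth rates are preserved. Sec. 3.4 combines the two into a finite abstraction, and Sec. 3.5 searches it.

### 3.2 Perturbations as Operators

Let $d=|S|$. For $z\in Z$, obtain $M_z$ from $P$ by zeroing the columns of states that do not observe $z$, and multiplying by a common denominator of $P$. For $w=z_1\cdots z_n$, put $M_w=M_{z_1}\cdots M_{z_n}$. We identify $w$ with $\mathit{obs}(\iota)\,w$.

Let $v$ and $v'$ be integer vectors that are positive multiples of $r-\lambda_u$ and $\lambda_s-r$. Call a vector $x$ *$\iota$-positive* if $x(\iota)>0$. Then $w$ is an unsafe trace iff $M_wv$ is $\iota$-positive, and a safe trace iff $M_wv'$ is. Everything below is stated for $v$ and holds equally for $v'$.

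Let $b$ be the least power of two that is at least $4dm$ times the largest absolute entry of $v$, $v'$ and the $M_z$. Logarithms are entrywise and to base $b$, with $\log0=-\infty$. Put
$$\gamma=2\log(1/\theta)\ \ge\ 1/(m\log_2b).$$
We use the following notation.

- $X\approx_EY$ means that $X$ and $Y$ are $-\infty$ in the same positions and differ by at most $E$ elsewhere.
- $x\preceq y$ means that $x\le cy$ for some scalar $c>0$.
- $x^{[\rho]}$, for $\rho>0$, has the entries $\operatorname{sign}(x_i)|x_i|^\rho$.
- $\varphi_t(x)=\max(x,b^{-t}x)$, for $t\ge0$, shrinks the negative entries of $x$ by the factor $b^{-t}$.

Nonnegative matrices, powers and the maps $\varphi_t$ preserve $\preceq$. If $x\preceq y$ and $x$ is $\iota$-positive, then so is $y$. Furthermore, $\varphi_t(x)$ is nondecreasing in $t$, and
$$\varphi_t\circ\varphi_{t'}=\varphi_{t+t'},\qquad \varphi_t(x)^{[\rho]}=\varphi_{\rho t}(x^{[\rho]}).$$
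Define $F_w=M_{z_1}\circ\varphi_\gamma\circ\cdots\circ M_{z_n}\circ\varphi_\gamma$.

**Lemma 1.**

(a) *If $F_w(v)$ is $\iota$-positive, then $w$ is an unsafe trace in some $\varepsilon$-perturbation.*

(b) *$F_w(x)\ge\varphi_{\gamma|w|}(M_wx)$ for all $x$.*

(c) *Let $A,B$ be nonnegative $d\times d$ matrices with $\log B\approx_E\rho\log A$. Then $(Ax)^{[\rho]}\preceq B\varphi_t(x^{[\rho]})$ for all $x$ and all $t\ge2E+1+\rho$.*

*Proof.* (a) Each application of $\varphi_\gamma$ multiplies its argument by a diagonal matrix with diagonal entries $1$ or $\theta^2$.

(b) For nonnegative $M$ we have $M\varphi_t(x)\ge\max(Mx,b^{-t}Mx)=\varphi_t(Mx)$. Use induction on $|w|$.

(c) Fix a row $i$. Among the terms $A_{ij}x_j$, let $p$ be the largest positive one and $q$ the largest absolute value of a negative one, each being $0$ if there is none. Then
$$(Ax)_i\le dp-q,\qquad \big(B\varphi_t(x^{[\rho]})\big)_i\ge b^{-E}(p^\rho-\kappa q^\rho),$$
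where $\kappa=db^{2E-t}\le\frac14(4d)^{-\rho}$. It suffices to show $(dp-q)^{[\rho]}\le C(p^\rho-\kappa q^\rho)$ for $C=2(2d)^\rho$. If $q\le2dp$, the right side is at least $Cp^\rho/2\ge(dp)^\rho$. If $q>2dp$, the left side is at most $-(q/2)^\rho\le-C\kappa q^\rho$. ∎

*Floating-point products.* Compute $M_w$ letter by letter, and after each letter round all entries up to $\lceil\log_2(4m|w|)\rceil$ significant bits. Each rounding costs a factor of at most $1+1/(2m|w|)$. The result is an integer matrix $\hat M_w$ with $M_w\le\hat M_w\le M_w/\theta$. Let $\hat v=m\varphi_{\gamma/2}(v)$, which is an integer vector. Treating the positive and negative parts of $v$ separately gives
$$M_wv\ \preceq\ \hat M_w\hat v\ \preceq\ M_w\varphi_\gamma(v).\tag{1}$$
For nonempty $w$, apply Lemma 1(b) to $w$ without its last letter. With (1), this yields
$$\varphi_{\gamma(|w|-1)}(\hat M_w\hat v)\ \preceq\ F_w(v).\tag{2}$$
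So if $\hat M_w\hat v$ is $\iota$-positive, then so is $F_w(v)$. This implication also holds for the empty word.

### 3.3 Rescaling Long Words

Write $\langle w\rangle=\log M_w$. Its finite entries lie in $[0,|w|]$, and their positions form the *support* of $w$. Let $\otimes$ be the max-plus product, $(X\otimes Y)_{ij}=\max_k(X_{ik}+Y_{kj})$. Since $d\le b$,
$$\langle w_1\cdots w_k\rangle\approx_k\langle w_1\rangle\otimes\cdots\otimes\langle w_k\rangle.\tag{3}$$
For a sequence $X$ of matrices, let $[X]$ be its max-plus product. To *mute* a matrix is to set its finite entries to $0$.

The idea of approximating normalized tropical products by means of idempotent factors is due to Colcombet and Daviaud [6]. We need the following quantitative form, which also preserves the underlying sequence. It is proved in App. A.

**Lemma 2 (Scaling).** *Let $1/\delta\ge2$ be an integer. There is an explicit integer $K\ge2^{d^2}$, with $\log_2K$ polynomial in $d$ and $\log_2(1/\delta)$, such that the following holds. Let $X$ be a sequence of $n\ge K$ matrices of size $d\times d$ with entries in $[0,1]\cup\{-\infty\}$.*

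(a) *There is a factorization $X=y_0u_1y_1\cdots u_ly_l$ such that, for every integer $k\ge1$, the sequence $X(k)=y_0u_1^ky_1\cdots u_l^ky_l$ has length at least $kn/2$ and $[X(k)]\approx_{\delta kn}k[X]$.*

(b) *Let $\rho\in\{1,\frac12,\frac14,\dots\}$ with $\rho n\ge K$. One can keep between $\rho n/2$ and $3\rho n/2$ of the matrices and mute the others, so that the resulting sequence $X'$ satisfies $[X']\approx_{\delta\rho n}\rho[X]$.*

From now on, fix
$$1/\delta=2000\,m\log_2b,\qquad N=K/\delta,\qquad T=KN,\qquad\Delta=20K^2.$$
Then $\Delta\le T$ and $\gamma T\ge100\Delta$.

A *block* is a word $z$ of length $N$. Put $Y_z=\lfloor\log\hat M_z\rfloor$. This matrix has its finite entries in $\{0,\dots,N\}$, and $Y_z\approx_1\langle z\rangle$.

Cut a block $z$ into $K$ factors $c$ of length $1/\delta$ and apply Lemma 2(a) to the matrices $\delta\langle c\rangle$. We obtain words $z(k)$, in which certain fixed disjoint factors of $z$ are repeated $k$ times. Using (3) for $z$ and for $z(k)$ gives
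$$\langle z(k)\rangle\approx_{4kK}kY_z,\qquad kN/2\le|z(k)|\le kN.\tag{4}$$

**Definition 5 (Round).** A *round* $R$ is a sequence of blocks, of which between $K/2$ and $3K$ are marked. Its matrix $Y_R$ is the max-plus product of the matrices $Y_z$, with those of unmarked blocks muted. For an integer $\rho\ge1$, a *$\rho$-expansion* of $R$ is a word $u$ with $|u|\ge\rho T/8$ and $\langle u\rangle\approx_{26\rho K^2}\rho Y_R$.

A round can be arbitrarily long, but the finite entries of $Y_R$ lie in $\{0,\dots,3T\}$.

**Lemma 3.**

(a) *If $|w|\in\{2^jT,2^{j+1}T\}$ for an integer $j\ge0$, then the blocks of $w$ can be marked to form a round $R$ with $Y_R\approx_{6K^2}2^{-j}\langle w\rangle$.*

(b) *In a round $R$, replace each marked block $z$ by some $z(k)$ with $(1-\delta)\rho\le k\le\rho$. Replace each maximal stretch of unmarked blocks by a word of the same support and of length at most $\rho K$. The result is a $\rho$-expansion of $R$.*

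(c) *Every round has a $\rho$-expansion of length at most $7\rho T$, for every integer $\rho\ge1$.*

*Proof.* (a) Apply Lemma 2(b) to the matrices $Y_z/N$ with $\rho=2^{-j}$, so that $\rho n\in\{K,2K\}$. After multiplication by $N$, the error is at most $2K^2$. Passing from the product of the $Y_z$ to $\langle w\rangle$ by (3) adds at most $2\rho n\le4K$.

(b) By (4), each of the at most $3K$ marked blocks contributes an error of at most $4\rho K+\delta\rho N=5\rho K$. Each of the at most $4K$ stretches contributes at most $\rho K$, and (3) contributes at most $7K$. The sum is at most $26\rho K^2$. The length is at least $\frac K2\cdot\frac\rho2\cdot\frac N2$.

(c) The prefixes of a shortest word with a given support have distinct supports, so this word has length below $2^{d^2}\le K$. Use such words in (b), with $k=\rho$. ∎

### 3.4 A Finite Abstraction

Let $\lceil x\rceil$ round each entry of a vector $x$ up to the next element of $\{0\}\cup\{\pm b^i:i\in\mathbb Z\}$. Then $x\le\lceil x\rceil\preceq\varphi_2(x)$. Let $\mathcal X$ be the set of vectors with entries in $\{0\}\cup\{\pm b^i:|i|\le4T\}$. It has $(16T+3)^d\le2^{\mathrm{poly}}$ elements.

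**Definition 6 (Abstraction).** A *seed* is a word $w_0$ with $T\le|w_0|<2T$. Its vector, for $v$, is $\lceil\hat M_{w_0}\hat v\rceil$. A round $R$ acts on vectors by
$$\Phi_R(x)=\Big\lceil\big(b^{Y_R}\,\varphi_\Delta(x)\big)^{[1/2]}\Big\rceil,$$
where $b^{Y_R}$ is taken entrywise.

The vector of a seed lies in $\mathcal X$, because $\hat M_{w_0}\hat v$ has integer entries of absolute value at most $b^{2T+1}$. For $x\in\mathcal X$, the entries of $b^{Y_R}\varphi_\Delta(x)$ are integer multiples of $b^{-5T}$ of absolute value at most $b^{8T}$. Hence $\Phi_R$ maps $\mathcal X$ into itself.

For a word $w$ of length $n\ge T$, choose the integer $p$ with $2^pT\le n<2^{p+1}T$. Cut $w$ at the positions
$$c_k=2^kT\big(\lfloor n/(2^kT)\rfloor-1\big),\qquad0\le k\le p.$$
As $c_p=0$, this gives the *dyadic factorization* $w=w_p\cdots w_1w_0$. Here $w_0$ is a seed, and $|w_k|=c_{k-1}-c_k\in\{2^{k-1}T,2^kT\}$ for $k\ge1$.

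**Lemma 4 (Completeness).** *Let $w=w_p\cdots w_0$ be a dyadic factorization, and let $R_1,\dots,R_p$ be rounds with $Y_{R_k}\approx_{8K^2}2^{1-k}\langle w_k\rangle$. Let $x_0$ be the vector of $w_0$ and $x_k=\Phi_{R_k}(x_{k-1})$. If $M_wv$ is $\iota$-positive, then so is $x_p$.*

*Proof.* Put $\beta_k=M_{w_k\cdots w_0}v$. We show $\beta_k^{[2^{-k}]}\preceq x_k$ by induction. For $k=0$, use (1). For $k\ge1$, let $\rho=2^{1-k}$. Since $\Delta\ge16K^2+2$, Lemma 1(c) gives
$$\beta_k^{[\rho]}\preceq b^{Y_{R_k}}\varphi_\Delta\big(\beta_{k-1}^{[\rho]}\big)\preceq b^{Y_{R_k}}\varphi_\Delta(x_{k-1}).$$
Take square roots and round up. ∎

For the converse, say that a word $w$ *realizes $x$ at scale $\rho$*, for $v$, if
$$\varphi_{4\Delta}(x)^{[\rho]}\preceq F_w(v).$$
If such an $x$ is $\iota$-positive, then $w$ is unsafe in an $\varepsilon$-perturbation, by Lemma 1(a).

**Lemma 5 (Soundness).** *A seed realizes its vector at scale $1$. If $w$ realizes $x$ at scale $\rho$ and $u$ is a $\rho$-expansion of $R$, then $uw$ realizes $\Phi_R(x)$ at scale $2\rho$.*

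*Proof.* The first claim follows from (2) and $\gamma(T-1)\ge4\Delta+2$.

For the second, let $y=(b^{Y_R}\varphi_\Delta(x))^{[1/2]}$. Lemma 1(c) applies with $A=b^{Y_R}$, $B=M_u$ and $t=3\rho\Delta\ge52\rho K^2+1+\rho$. It gives
$$y^{[2\rho]}\preceq M_u\big(\varphi_{4\Delta}(x)^{[\rho]}\big)\preceq M_uF_w(v).$$
By Lemma 1(b) and $|u|\ge\rho T/8$,
$$F_{uw}(v)\ \ge\ \varphi_{\gamma\rho T/8}\big(M_uF_w(v)\big)\ \succeq\ \varphi_{\gamma T/16}(y)^{[2\rho]}.$$
The claim follows because $\gamma T/16\ge4\Delta+2$ and $\Phi_R(x)\preceq\varphi_2(y)$. ∎

### 3.5 Proof of Theorem 1

Apply Secs. 3.2–3.4 to the product of $\mathcal M$ and $\mathcal A$. Set $v$ to zero at accepting monitor states and $v'$ to zero at rejecting ones. Then $M_wv$ is $\iota$-positive iff $w$ is a missed alarm. The trace determines the monitor state in each step, so Lemma 1(a) still yields a perturbation of $\mathcal M$ itself. False alarms are handled in the same way with $v'$.

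A *certificate* is one of the following:

- a word $w$ with $|w|<T$ such that $\hat M_w\hat v$ is $\iota$-positive;
- a seed and a sequence of rounds that lead from its vector to an $\iota$-positive vector.

A missed alarm yields a certificate, by (1) and Lemmas 3(a) and 4. If there is a certificate, there is one with fewer than $|\mathcal X|$ rounds. By (2) and Lemmas 3(c) and 5, it yields a missed alarm in an $\varepsilon$-perturbation, of length at most $h=9T\cdot2^{|\mathcal X|}$.

A nondeterministic machine can guess a certificate letter by letter. It stores a vector of $\mathcal X$, the partial product and the number of marks of the current round, a floating-point matrix, and length counters. With numbers stored by mantissa and exponent, this takes polynomial space. Each update consists of additions, multiplications and comparisons of numbers with exponentially many digits. These operations need space logarithmic in the number of digits, hence polynomial space. By Savitch's theorem, the existence of a certificate is decidable in deterministic polynomial space.

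Answer "not $\varepsilon$-correct" if there is a certificate for $v$ or for $v'$, and "correct" otherwise. ∎

## 4 Synthesizing Correct Monitors

Running the verifier on all DFAs in turn finds a correct monitor whenever an $\varepsilon$-correct one exists. However, it gives no size bound and never establishes that there is none. The next theorem supplies both.

**Theorem 2.** *For $0<\varepsilon<1$, Problem 2 is solvable in polynomial space. When the algorithm answers positively, a correct monitor with at most $2^{2^{\mathrm{poly}}}$ states can be constructed. In particular, this happens whenever an $\varepsilon$-correct monitor of any size exists.*

We apply the abstraction to $\mathcal M$ itself, for $v$ and $v'$ simultaneously. Let $L=|\mathcal X|^2$. A *division* of a sequence $y$ of blocks cuts it into consecutive parts and marks each part to form a round. A division acts on $\mathcal X$ by applying its rounds from right to left. The empty sequence has the empty division.

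**Definition 7 (Obstruction).** An *obstruction* is one of the following.

1. A word $w$ with $|w|<T$ such that both $\hat M_w\hat v$ and $\hat M_w\hat v'$ are $\iota$-positive.
2. A seed, rounds $R_1,\dots,R_l$ with $0\le l\le L$, and a sequence $y$ of blocks with two divisions, where $y$ is empty if $l<L$. The rounds lead from the vectors of the seed for $v$ and $v'$ to vectors $x_l$ and $x'_l$. We require that the first division maps $x_l$, and the second maps $x_l'$, to an $\iota$-positive vector.

The rounds $R_k$ describe a recent past on which the two evaluations agree. The divisions describe two reweightings of the same distant past.

**Lemma 6.** *If there is an obstruction, then no monitor is $\varepsilon$-correct.*

*Proof.* In case 1, and in case 2 with $y$ empty, (2) and Lemmas 3(c) and 5 give a single trace that is unsafe in one $\varepsilon$-perturbation and safe in another. No monitor classifies it correctly in both.

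So let $l=L$, and let $\mathcal A$ be any monitor, with $q$ states. Two of the $L+1$ pairs $(x_k,x_k')$ coincide. Repeating the rounds between them gives arbitrarily long sequences of rounds that lead from the seed to $(x_L,x'_L)$. Take one with $j$ rounds, where $2^j\ge q!\max(1/\delta,|y|)$ and $|y|$ counts letters. Expand these rounds at the scales $1,2,4,\dots$. By Lemma 5, we obtain one word $w$ that realizes $x_L$ for $v$, and $x'_L$ for $v'$, at scale $2^j$.

Next expand the rounds of the first division, from right to left, at the scales $2^j,2^{j+1},\dots$. In a round of scale $\rho$, replace each marked block $z$ by $z(q!\lfloor\rho/q!\rfloor)$ and each unmarked block $z$ by $z(q!)$. Our choice of $j$ ensures the conditions of Lemma 3(b). Call the resulting word $y_1$, and obtain $y_2$ in the same way from the second division. By Lemma 5, $y_1w$ is unsafe in some $\varepsilon$-perturbation and $y_2w$ is safe in some $\varepsilon$-perturbation.

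For a map $f$ on $q$ points, $f^k$ is the same for all positive multiples $k$ of $q!$. Hence, for each block $z$, all words $z(k)$ with such $k$ induce the same map on the states of $\mathcal A$. The same is then true of $y_1$ and $y_2$. So $\mathcal A$ gives the same verdict on $y_1w$ and $y_2w$, and it is not $\varepsilon$-correct. ∎

**Lemma 7.** *If there is no obstruction, one can construct a correct monitor with at most $2^{2^{\mathrm{poly}}}$ states.*

*Proof.* *The language.* If $|w|<T$, accept $w$ iff $\hat M_w\hat v$ is $\iota$-positive.

Otherwise take the dyadic factorization $w=w_p\cdots w_0$. Put $l=\min(p,L)$ and $y=w_p\cdots w_{l+1}$. For $1\le k\le l$, let $R_k$ be a round with
$$Y_{R_k}\approx_{7K^2}2^{1-k}\log\hat M_{w_k}.$$
Such a round exists by Lemma 3(a). We take the first suitable matrix in a fixed list of all matrices of rounds. This list is finite and computable by a search over partial products. Let $x_l$ result from applying $R_1,\dots,R_l$ to the vector of $w_0$ for $v$. Accept $w$ iff some division of $y$ maps $x_l$ to an $\iota$-positive vector.

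*Correctness.* For $|w|<T$, (1) shows that unsafe traces are accepted and that an accepted safe trace is an obstruction. Let $|w|\ge T$. Lemma 3(a), applied to $w_{l+1},\dots,w_p$, provides a division of $y$. Together with $R_1,\dots,R_l$, its rounds satisfy the hypothesis of Lemma 4. If $w$ is unsafe, this division therefore shows that $w$ is accepted. If $w$ is safe, it maps the corresponding vector $x'_l$ to an $\iota$-positive vector. So an accepted safe trace yields an obstruction.

*Size.* It suffices to evaluate the condition while reading $w$ from left to right with $2^{\mathrm{poly}}$ bits of memory. For each $j\le L$, partition the positions into consecutive intervals of length $2^jT$. The monitor stores:

- the last $2T$ letters, $\min(|w|,2^LT)$, and $|w|\bmod2^LT$;
- for each $j\le L$, the floating-point products of the current interval and of the last two complete intervals.

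Each product takes $O(d^2(L+\mathrm{poly}))$ bits. For $1\le k\le l$, the factor $w_k$ is the last complete interval of length $2^kT$ or the second last of length $2^{k-1}T$. So the stored data determine $x_l$.

It remains to treat $y$. A nondeterministic automaton can read the matrices $Y_z$ of its blocks from right to left and guess a division. Its state consists of a vector of $\mathcal X$, a partial product and a number of marks, so it has $2^{\mathrm{poly}}$ states. The subset construction of its reversal reads $y$ from left to right. It yields all $x\in\mathcal X$ that some division of $y$ maps to an $\iota$-positive vector. The monitor runs this subset automaton and remembers its states at the last two multiples of $2^LT$. If $y$ is nonempty, it ends at $c_L$, which is the earlier of these two positions. ∎

*Proof of Theorem 2.* An obstruction can be guessed in polynomial space as in Sec. 3.5. The machine keeps two vectors and a counter up to $L$. It guesses the blocks of $y$ from right to left and evaluates both divisions in parallel. Savitch's theorem and Lemmas 6 and 7 complete the proof. ∎

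## 5 Computational Complexity

This section shows that the use of a tolerance, the polynomial space bound and the doubly exponential horizon are justified.

**Theorem 3.** *The following statements hold already for $\lambda_s=\lambda_u=\frac12$ and for HMMs in which every state has two successors with different observations.*

(a) *For $\varepsilon=0$, Problems 1 and 2 are undecidable.*

(b) *For every fixed $\varepsilon\in(0,\frac12]$, Problems 1 and 2 are PSPACE-hard.*

(c) *For every $k$, there is an HMM of size polynomial in $k$ that has an unsafe trace, but in which every unsafe trace of every $\frac12$-perturbation has length at least $(4/3)^{2^k-3}$.*

With Theorems 1 and 2, both problems are PSPACE-complete as promise problems when $\varepsilon>0$ is part of the input. Part (c), applied to the monitor that never raises an alarm, shows that the horizon in Theorem 1 must be doubly exponential.

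The proofs encode weighted automata in HMMs. For (a) and (b), we add a counter like the one in the coin example, so that a single unsafe trace excludes all finite monitors. For (c), we force the pieces of an unsafe trace to grow geometrically towards the past. The details are in App. B.

## 6 Related Work

*Monitoring stochastic systems.* We use the trace risk of [4] and the notion of correctness of [1]. Češka et al. [2] compare conditional probabilities with a threshold through the sign of a linear expression, as we do with $v$ and $v'$. Their methods speed up the analysis of a given colored MDP. Skurka et al. [3] learn interval HMMs and compare the maximal risk of a given trace with a threshold in polynomial time. A recent preprint [19] studies monitors that track beliefs in partially observable games, including perturbations that may add transitions. Our perturbations keep the support, and our monitors only have to separate safe from unsafe traces.

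*Probabilistic and weighted automata.* Emptiness is undecidable for probabilistic automata [8, 9], and ratios of trace probabilities cannot be bounded algorithmically in general [13]. A gap in the threshold makes emptiness decidable for polynomially ambiguous automata [12]. For the value 1 problem, undecidability persists when one quantifies over all time-independent probabilities with a given support [14]. Rabin's theorem on isolated cut-points [10] and the regular approximations of [11] are the classical relatives of Theorem 2. They concern unconditional acceptance probabilities. We know of no earlier procedure for Problems 1–3 that covers all HMMs.

*Techniques.* Recovering decidability through small perturbations is an established idea for hybrid systems [15], real arithmetic [16] and orbits of a single matrix [17]. Colcombet and Daviaud [6] compare distance automata up to a relative error in their values, and their approximation of tropical products is the closest precursor of Lemma 2. Our size bound rests on Jecker's Ramsey theorem [7]. The dyadic memory in Lemma 7 follows the idea of exponential histograms [18].

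## 7 Conclusion and Future Work

Up to an arbitrarily small, time-varying perturbation of the HMM, monitors can be verified and synthesized for traces of unbounded length, and both decision problems are PSPACE-complete. For a finite horizon, the method of [1] needs no tolerance and remains the practical choice. We leave three questions open here. (1) Do Theorems 1 and 2 hold for stochastic perturbations when some state determines the next observation? (2) Is the size bound in Theorem 2 tight? (3) Can the abstraction be explored efficiently on realistic models?

## References

1. van der Maas, L., Junges, S.: Learning verified monitors for hidden Markov models. arXiv:2504.05963 (2025)
2. Češka, M., Junges, S., van der Maas, L., Macák, F., Quatmann, T.: Fast computation of conditional probabilities in MDPs and Markov chain families. arXiv:2605.11897 (2026)
3. Skurka, A., van der Maas, L., Junges, S., Torfah, H.: Learning robust Markov models for safe runtime monitoring. arXiv:2602.14987 (2026)
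4. Junges, S., Torfah, H., Seshia, S.A.: Runtime monitors for Markov decision processes. In: CAV (2021)
5. Baier, C., Klein, J., Klüppelholz, S., Märcker, S.: Computing conditional probabilities in Markovian models efficiently. In: TACAS (2014)
6. Colcombet, T., Daviaud, L.: Approximate comparison of functions computed by distance automata. Theory Comput. Syst. 58(4), 579–613 (2016)
7. Jecker, I.: A Ramsey theorem for finite monoids. In: STACS (2021). arXiv:2101.05895
8. Paz, A.: Introduction to Probabilistic Automata. Academic Press (1971)
9. Rote, G.: Probabilistic finite automaton emptiness is undecidable. arXiv:2405.03035 (2024)
10. Rabin, M.O.: Probabilistic automata. Inf. Control 6(3), 230–245 (1963)
11. Chadha, R., Sistla, A.P., Viswanathan, M.: Approximating probabilistic automata by regular languages. In: CSL (2018)
12. Daviaud, L., Jurdziński, M., Lazić, R., Mazowiecki, F., Pérez, G.A., Worrell, J.: When is containment decidable for probabilistic automata? arXiv:1804.09077 (2018)
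13. Chistikov, D., Kiefer, S., Murawski, A.S., Purser, D.: The big-O problem. Log. Methods Comput. Sci. 18(1) (2022)
14. Fijalkow, N., Gimbert, H., Horn, F., Oualhadj, Y.: Two recursively inseparable problems for probabilistic automata. In: MFCS (2014). arXiv:1709.03122
15. Asarin, E., Bouajjani, A.: Perturbed Turing machines and hybrid systems. In: LICS (2001)
16. Gao, S., Avigad, J., Clarke, E.M.: Delta-decidability over the reals. In: LICS (2012)
17. D'Costa, J., Karimov, T., Majumdar, R., Ouaknine, J., Salamati, M., Soudjani, S., Worrell, J.: The pseudo-Skolem problem is decidable. In: MFCS (2021)
18. Datar, M., Gionis, A., Indyk, P., Motwani, R.: Maintaining stream statistics over sliding windows. SIAM J. Comput. 31(6), 1794–1813 (2002)
19. Monitorability in multiplayer partially observable stochastic games. arXiv:2612.28241 (2026)
20. Meyer, A.R., Stockmeyer, L.J.: The equivalence problem for regular expressions with squaring requires exponential space. In: SWAT (1972)

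## A Proof of Lemma 2

Add to each matrix an isolated index with diagonal entry $1$. In a product, this entry counts the unmuted matrices. So the claims about lengths follow from those about products. We write $d$ for the new dimension and call the matrices *letters*.

*Patterns.* The *pattern* of a sequence is the Boolean matrix of the finite entries of its product. For Boolean matrices, write $x\sqsubseteq y$ if $x=syt$ for some Boolean matrices $s,t$. Put
$$D=(d^2+d+2)/2,\qquad J=(2\cdot2^{4d^2})^D,\qquad H=d\,4^{d^2}.$$
We use two results of Jecker [7, Thms. 1 and 2, Sec. 1.3].

- A strictly decreasing $\sqsubseteq$-chain of idempotent Boolean $d\times d$ matrices has at most $D$ elements.
- Every sequence of $J$ Boolean $d\times d$ matrices has two adjacent nonempty factors whose products are the same idempotent.

Let $\operatorname{ht}(x)\in\{1,\dots,D\}$ be the greatest size of a strict chain of idempotents that are all $\sqsubseteq x$. The *height* of a sequence is that of its pattern. Factors of a sequence have at least its height. Moreover,
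$$e\text{ idempotent},\quad x\sqsubseteq e,\quad\operatorname{ht}(x)=\operatorname{ht}(e)\quad\Longrightarrow\quad e\sqsubseteq x,\tag{5}$$
since otherwise $e$ would extend a longest chain below $x$.

**Claim.** *Let $1/\eta$ be a positive integer and $n_i=(3JH^4/\eta^4)^i$ for $0\le i\le D$. Let $X$ have height greater than $D-i$ and length $n\ge n_i$. Then $X$ has a factorization as in Lemma 2(a), and a partly muted version $X(\frac12)$, such that*
$$[X(\rho)]\approx_{16i\eta\rho n}\rho[X]\qquad\text{for all }\rho\in\{\tfrac12,1,2,3,\dots\}.$$

*Proof.* We use induction on $i$. The case $i=0$ is vacuous. In the step, we may assume that $X$ has height exactly $D-i+1$.

*Anchors.* Cut $X$ into *cells* of $n_{i-1}$ letters. Group the cells into *segments* of $\ell=Jn_{i-1}/\eta$ letters, leaving a tail of fewer than $\ell$ letters. A cell is *heavy* if it has the height of $X$, and *light* otherwise. The induction hypothesis applies to light cells. A segment is *dense* if it contains at least $J$ heavy cells.

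Split a dense segment, at cell boundaries, into $J$ parts that each contain a heavy cell. We obtain two adjacent factors with the same idempotent pattern $e$. Each of them contains a heavy cell, so $e$ has the height of $X$. Fix one such pair in each dense segment, and call the position between its two factors an *anchor*. The *type* of the anchor is $(e,p)$, where $p$ is the pattern of the prefix of $X$ that ends at the anchor. There are at most $4^{d^2}$ types.

The factor between two distinct anchors of type $(e,p)$ has pattern $e$. To see this, note that its pattern has the form $eye$, that $p\,eye=p$, and that $p=pe$. The prefix has the height of $X$, so (5) gives $e=spet$ for some $s,t$. Hence $e=(sp)^ket^k$ for all $k\ge1$. Choosing $k$ with $(sp)^k$ idempotent gives $e=(sp)^ke=(sp)^k$. Thus $e=s'p$ for some $s'$, and
$$eye=s'p\,eye=s'p=e.$$

*Loops.* We have $n\ge3\ell H^4/\eta^3$. Choose a multiple $W$ of $\ell$ between $\eta^2n/(2H^3)$ and $\eta^2n/H^3$. Then
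$$\ell H\lceil n/W\rceil\le\eta n,\qquad HW\le\eta n,\qquad H\sqrt{HWn}\le\eta n.\tag{6}$$
Cut $X$ into windows of $W$ letters, the last possibly shorter. In each window, pair the first anchor with the last anchor of its type in that window. If the two differ, call the factor between them a *loop*. Continue with the next anchor after the pair.

Each type is used at most once per window. So a window contains at most $H$ loops, and at most $2H$ dense segments that are not contained in a loop. In a segment that is not dense, the heavy cells form at most an $\eta$-fraction. By (6), the heavy cells outside loops and the tail have total length at most
$$\eta n+2H\ell\lceil n/W\rceil+\ell\le4\eta n.\tag{7}$$

*Construction.* The *pieces* of $X$ are the loops, the cells outside loops, and the tail. Transform the light pieces by induction. Leave the heavy pieces and the tail unchanged. Replace each loop $u$ by $u^{k_u}$. For integer $\rho$, put $k_u=\rho$, so that the resulting factorization does not depend on $\rho$. For $\rho=\frac12$, we choose $k_u\in\{0,1\}$ below, where $u^0$ stands for $u$ with all letters muted. Every piece keeps its pattern.

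An idempotent $e$ is a transitive relation. Its *classes* are the maximal nonempty sets $\Gamma$ with $\Gamma\times\Gamma\subseteq e$, and they are disjoint. A loop $u$ with pattern $e$ starts and ends with disjoint factors of pattern $e$ and length at most $\ell$. In the first factor, the rows indexed by $\Gamma$ have the same finite positions and so differ by at most $\ell$. The same holds for the columns of the last factor. Hence all entries of $[u]$ on $\Gamma\times\Gamma$ are within $2\ell$ of one of them, which we call $g_\Gamma(u)$.

A path through $u^k$ from $\Gamma$ to $\Gamma$ is in $\Gamma$ between any two copies of $u$. So the entries of $[u^k]$ on $\Gamma\times\Gamma$ are within $2\ell k$ of $kg_\Gamma(u)$. This also holds for $k=0$.

For $\rho=\frac12$, choose the $k_u$ by independent fair coins. For each type and each of its classes $\Gamma$, consider the partial sums of $(k_u-\rho)g_\Gamma(u)$ over the loops of that type, from left to right. The total variance is at most $\sum_u|u|^2/4\le Wn/4$. By Kolmogorov's maximal inequality, some partial sum reaches $\sqrt{HWn}$ in absolute value with probability at most $1/(4H)$. There are at most $H$ pairs of a type and a class. So we can fix the $k_u$ such that all these partial sums are smaller. For integer $\rho$ they are zero.

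*Error.* A *thread* assigns an index to each boundary of a piece, such that every piece has a finite entry between its two indices. Its value is the sum of these entries. The sequences $X$ and $X(\rho)$ have the same threads, and each entry of their products is a maximum over threads. It therefore suffices to compare, for one thread, its value in $X(\rho)$ with $\rho$ times its value in $X$.

Call a loop *stable* if the thread enters and leaves it in the same class. Two unstable loops of one type cannot be entered at the same index $s$. Otherwise the first is left at an index $s'$ with $e(s,s')=e(s',s)=1$, and it is stable. So at most $H$ loops are unstable.

Similarly, if the thread is in $\Gamma$ at two anchors of one type, it is in $\Gamma$ at all anchors of that type between them. The loops of a given type that are stable in $\Gamma$ are thus consecutive among the loops of that type.

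The errors are bounded as follows, using (6) and (7).

- Light pieces contribute at most $16(i-1)\eta\rho n$.
- Unchanged pieces contribute at most $4\eta\rho n$, since $|1-\rho|\le\rho$.
- Unstable loops contribute at most $2\rho WH\le2\eta\rho n$, since $k_u\le2\rho$.
- A stable loop contributes $(k_u-\rho)g_\Gamma(u)$, up to a deviation of $6\ell\rho$. The deviations sum to at most $6\eta\rho n$.
- The terms $(k_u-\rho)g_\Gamma(u)$ sum to at most $H$ differences of partial sums. This is at most $2H\sqrt{HWn}\le4\eta\rho n$ in absolute value.

The total is at most $16i\eta\rho n$. ∎

*Proof of Lemma 2.* Put $G=3JH^4$ and $\xi(n)=32DG\,n^{-1/(4D)}$. If $\xi(n)\le1$, apply the Claim with $i=D$ and $1/\eta=\lfloor n^{1/(4D)}/G\rfloor$. It shows that every sequence of length $n$ can be scaled by each $\rho\in\{\frac12,1,2,\dots\}$ with error at most $\xi(n)\rho n$. Let
$$K=(512D^2G/\delta)^{4D},$$
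so that $16D\,\xi(K)=\delta$. This proves (a).

For (b), let $\rho=2^{-j}$ and halve $j$ times. Before each halving, multiply the muted letters into neighboring unmuted ones. The finite entries stay in $[0,1]$, and muting a merged letter amounts to muting its unmuted constituent.

By induction on $l\le j$, the product after $l$ halvings is within $\sigma_l2^{-l}n$ of $2^{-l}[X]$, where
$$\sigma_l=\sum_{i=1}^{l}2\,\xi(2^{-i}n)\ \le\ \frac{2\,\xi(K)}{1-2^{-1/(4D)}}\ \le\ 16D\,\xi(K)=\delta.$$
Indeed, since $\sigma_l\le\frac12$, the isolated index shows that between $2^{-l-1}n$ and $3\cdot2^{-l-1}n$ letters are unmuted. The next halving therefore halves the previous error and adds at most $2\xi(2^{-l-1}n)\,2^{-l-1}n$. The case $l=j$ is (b). ∎

## B Constructions for Theorem 3

*From weighted automata to HMMs.* Consider nonnegative rational matrices $A_a$ for $a\in\Sigma$, a nonnegative row vector $u$ and a column vector $f$. Put $\operatorname{val}(w)=uA_wf$.

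The HMM has states $(i,a)$ with observation $a$. It also has an initial state $\iota$ and two extra states, each with its own fresh observation. For a sufficiently large integer $C$, let
$$P\big(\iota,(j,a)\big)=(uA_a)_j/C,\qquad P\big((i,a'),(j,a)\big)=A_a(i,j)/C.$$
Every state sends its remaining probability, which is positive, evenly to the two extra states. The risk is $\frac12+f_i/C$ in $(i,a)$, $\frac12+uf/C$ in $\iota$, and $0$ in the extra states.

A word $w\in\Sigma^*$ is then an unsafe trace iff $\operatorname{val}(w)>0$, and a safe trace iff $\operatorname{val}(w)<0$. All other traces have risk $0$. A $\frac12$-perturbation multiplies each transition weight, in each step, by a factor in $[\frac12,1]$.

*Proof of (a).* It is undecidable whether a rational probabilistic automaton accepts some word with probability greater than $\frac12$ [8, 9]. Add letters ${\uparrow}$ and ${\downarrow}$ that act as the identity. A disjoint union of three weighted automata computes
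$$\operatorname{val}(w)=\Pr(w\text{ is accepted})-\tfrac12-2^{|w|_\uparrow-|w|_\downarrow}.$$
If no word is accepted with probability above $\frac12$, the monitor that never raises an alarm is correct.

Otherwise there are a word $w$ and a real $c<0$ such that $w{\uparrow^i}{\downarrow^j}$ is unsafe for $i-j<c$ and safe for $i-j>c$. Any DFA reaches the same state after $w{\uparrow^i}$ and $w{\uparrow^{i'}}$ for some $i'\ge i+2$. Appending ${\downarrow^j}$ with $i-c<j<i'-c$ shows that it is not correct. So either problem, the first for the monitor that never raises an alarm, would decide the question. ∎

*Proof of (b).* Universality of nondeterministic finite automata is PSPACE-complete [20]. Add self-loops for ${\uparrow}$ and ${\downarrow}$ to every state of such an automaton, and let $\operatorname{acc}(w)$ be its number of accepting runs on $w$. Giving its transitions weight $2$ and adding two one-state components, we obtain
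$$\operatorname{val}(w)=1-2^{|w|}\operatorname{acc}(w)-2^{|w|_\uparrow-|w|_\downarrow}.$$
Suppose the automaton is universal. In every $\frac12$-perturbation, the first term is at most $1$ and the second has absolute value at least $1$. So the monitor that never raises an alarm is $\varepsilon$-correct.

Suppose instead that it rejects a word $w$ over the original alphabet. Then $w{\uparrow^i}{\downarrow^j}$ is unsafe for $i<j$ and safe for $i>j$. As in (a), no monitor is correct. In both cases, each problem has only one true answer, and that answer decides universality. ∎

*Proof of (c).* Use letters $a,c$ and states $g,x,y$, with initial weights $1,0,0$ and final weights $1,0,-1$. The transitions are:

| Transition | Letters | Weight |
|---|---|---|
| $g\to g$ | $a,c$ | $1$ |
| $g\to x$ | $c$ | $1$ |
| $x\to x$ | $a$ | $1/4$ |
| $x\to y$ | $c$ | $4$ |
| $y\to y$ | $a,c$ | $4$ |

For each of the first $k$ primes $p$, add a deterministic component that counts the letters $c$ modulo $p$. It has initial weight $1$ and transition weights $2$. Its final weight is $0$ at the residue $-1$, and $-1$ at all other residues.

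The only positive contribution to $\operatorname{val}(w)$ is $1$, from the run that stays in $g$. Each suffix $ca^ncw'$ of $w$ contributes $-4^{|w'|+1-n}$. Take a word whose number of letters $c$ is $-1$ modulo all $k$ primes, and choose the exponents $n$, from right to left, large enough. This word has positive value.

Now let $w$ have positive value in a $\frac12$-perturbation. A counting component outside the residue $-1$ would contribute at most $-1$. So $w$ contains at least $2^k-1$ letters $c$.

Consider a suffix $ca^ncw'$, and let $\pi$ be the perturbed weight of staying in $g$ until this suffix begins. The positive run contributes at most $\pi$. The run that leaves $g$ at this point contributes at most $-\pi\,2^{|w'|-3n}$. Hence $n>|w'|/3$, and
$$|a^ncw'|\ge\tfrac43|w'|+1.$$
Applying this to all pairs of consecutive letters $c$ gives $|w|\ge(4/3)^{2^k-3}$. ∎
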